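# First-order dominance from samples: a limit law and a valid bootstrap for the bivariate check

Claude

*Autonomous unpublished manuscript*

**Abstract** In applications, first-order dominance is checked between empirical distributions, and the outcome is assessed by resampling. Classical theory does not cover this practice for finely graded bivariate data, because the empirical process over lower comprehensive sets satisfies no central limit theorem. We consider two independent samples of size $N$ from strictly positive Lipschitz densities on a square, recorded either exactly or on a uniform square grid with $n\to\infty$ cells. We show that the largest sampling error over these sets, multiplied by $\sqrt N$, converges in distribution after a diverging term is subtracted. This term is an explicit functional of the densities times a universal function of $\min\{n,N\}$. We then show that the bootstrap reproduces the term up to a vanishing error. This gives a consistent dominance test and simultaneous confidence bounds for all monotone utility functions with values in $[0,1]$, both at asymptotically exact levels.

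**Keywords** Multivariate first-order dominance · Usual stochastic order · Bootstrap · Limit law · Up-right matching

**Mathematics Subject Classification** 60E15 · 60F05 · 62G09 · 91B82

## 1 Introduction

Comparisons of welfare, health, and risk often involve several attributes for which no common scale is available. First-order dominance is the natural criterion in this situation. A distribution $F$ dominates a distribution $G$ if every non-decreasing utility function has at least as high a mean under $F$ as under $G$. Equivalently, $F(Y)\le G(Y)$ for every lower comprehensive set $Y$.

Range and Østerdal [18] check this condition on a bivariate grid with $n$ outcomes in $O(n)$ time. They give two reasons why speed matters. A coarse grid can produce the wrong conclusion, and empirical studies repeat the check on many bootstrap samples (e.g., [1,12]). Together these raise a question: does resampling describe the sampling error of the check when the grid is fine, or when there is no grid at all?

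With one attribute, the answer follows from the weak convergence of the empirical process [3]. With two attributes this argument is unavailable. The lower comprehensive sets in the plane are not a Donsker class [10], so the bootstrap central limit theorem also fails for them [11]. In fact, the work of Shor [21], Leighton and Shor [14], and Rhee and Talagrand [19] on up-right matching shows that two uniform samples of size $N$ violate dominance by an amount of order $N^{-1/2}(\log N)^{3/4}$. The standard deviation of this amount is only $O(N^{-1/2})$. A valid approximation must therefore reproduce a diverging mean with vanishing absolute error. Even the exact leading constant would not suffice.

Existing methods do not give this accuracy. Strong approximation [15] needs many observations per cell, and the bootstrap theory of Chernozhukov et al. [7] concerns much smaller classes of sets. Tests for continuous multivariate data have often been built on other orders or on relaxations [8,20]. The work closest to ours in method is that of Otto et al. [17], who obtain the leading constant for a linearized Gaussian version of the Leighton–Shor problem. Otto and Palmieri [16] make this result quantitative, and Cheng et al. [5,6] treat the related isoperimetric and min-max matching problems. We are not aware of a limit law or a bootstrap theorem for the unrestricted bivariate dominance statistic.

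In this paper we prove both, for independent samples of equal size from strictly positive Lipschitz densities on a square. Let $T_N$ be $\sqrt N$ times the largest sampling error over lower comprehensive sets. Theorem 1 states that, as $n,N\to\infty$ at arbitrary relative rates,

$$T_N-J^*\,a(\min\{n,N\})\ \Longrightarrow\ \max_{Y\in\mathcal M}B(Y).$$

Here $a$ is a single function that does not depend on the densities, and $B$ is a Gaussian process. The number $J^*$ and the family $\mathcal M$ are the value and the solution set of an explicit variational problem. Theorem 2 states that the bootstrap has the same limit with the same centering.

The second result is the more delicate one. At the scale of single observations a bootstrap sample, with its repeated points, does not resemble a fresh sample, and this scale can change the error on a given set by a non-vanishing amount. We show that any such change is worth less than a moderate increase in the sample size. We also show that a moderate increase changes $a$ by only $o(1)$.

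Several ingredients have earlier sources. The variational problem is that of Deuschel and Zeitouni [9] for longest monotone subsequences. Cutting a curve into independent pieces and counting the coarse curves is the method of [14,17]. Comparing two random maxima through an exponential smoothing follows Chatterjee [4].

Section 2 introduces the statistics. Section 3 compares different kinds of sampling noise, and Sect. 4 derives the two theorems. Section 5 applies them to testing and to the choice of grid, and Sect. 6 discusses their limits. The proofs are collected in the appendix.

## 2 Notation and definitions

The outcome set is $X=[0,1]^2$. A set $Y\subseteq X$ is *lower comprehensive*, or simply *comprehensive*, if it contains every outcome below any of its elements. We write $|A|$ for the area of $A$, use the distance $d(Y,Y')=|Y\triangle Y'|$, and let $D$ be the triangle $\{\mathbf x\in X: x_1+x_2\le1\}$.

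Throughout, $F$ and $G$ have densities $f$ and $g$ that are **strictly positive and Lipschitz on $X$**. Each attribute is divided into $k$ equal intervals, giving $n=k^2$ cells. Let $\mathcal Y_k$ be the family of comprehensive unions of cells. We allow $k=\infty$, in which case $\mathcal Y_k$ contains all comprehensive sets. The *violation*

$$V(F,G)=\sup_{Y\in\mathcal Y_k}\big(F(Y)-G(Y)\big)$$

is zero exactly when $F$ dominates $G$ on the grid. For finite $k$ it can be computed from the cell masses in $O(n)$ time.¹

Let $F_N$ and $G_N$ be the empirical distributions of independent i.i.d. samples $\xi_1,\dots,\xi_N$ from $F$ and $\xi'_1,\dots,\xi'_N$ from $G$. Put

$$S_N(Y)=\sqrt N\,\big[(F_N-F)(Y)-(G_N-G)(Y)\big],\qquad T_N=\sup_{Y\in\mathcal Y_k}S_N(Y).$$

If $F$ dominates $G$, then $\sqrt N\,V(F_N,G_N)\le T_N$, with equality when $f=g$. The bootstrap counterpart of $S_N$ is

$$S_N^*(Y)=\frac1{\sqrt N}\sum_{i=1}^N\Big[(\omega_i-1)\big(1_Y(\xi_i)-F_N(Y)\big)-(\omega'_i-1)\big(1_Y(\xi'_i)-G_N(Y)\big)\Big],$$

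and $T_N^*=\sup_{\mathcal Y_k}S_N^*$. The weight vectors $\omega$ and $\omega'$ are independent of each other and of the data. They are either the multinomial counts from resampling $N$ times with replacement, or i.i.d. from a fixed law with mean one, variance one, and $\mathbb E e^{c|\omega_1|}<\infty$ for some $c>0$. We write $\mathbb P^*$ for probability conditional on the data.

Three objects describe the limit. First, place a Poisson number, with mean $r$, of uniform points in $X$, and give them independent fair signs. Define

$$a(r)=r^{-1/2}\,\mathbb E\max_{Y\in\mathcal Y_\infty}\big(\text{sum of the signs in }Y\big).$$

For $q$ such points, a maximum up-right matching leaves $\Theta(\sqrt q\,(\log q)^{3/4})$ points unmatched in expectation [14,19,21]. By Hall's theorem, this gives

$$c(\log r)^{3/4}\le a(r)\le C(\log r)^{3/4},\qquad r\ge2.\tag{1}$$

Second, a comprehensive set lies below a monotone path from $(0,1)$ to $(1,0)$, which we call its *boundary*. The boundary can be written as $\mathbf p(u)=(u+h(u),\,1-u+h(u))$, $0\le u\le 1$, where $h$ is 1-Lipschitz and $h(0)=h(1)=0$. With $\varphi=f+g$, put

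$$J(Y)=\int_0^1\sqrt{\varphi(\mathbf p(u))\,(1-h'(u)^2)}\;du=\int_{\text{boundary}}\sqrt{\varphi\,|dx_1\,dx_2|}.$$

Let $J^*$ be the supremum of $J$ over all comprehensive sets, and let $\mathcal M$ be the family of maximizers, with sets at distance zero identified.

Third, let $B$ be the centered Gaussian process with covariance

$$\mathbb E\,B(Y)B(Y')=F(Y\cap Y')-F(Y)F(Y')+G(Y\cap Y')-G(Y)G(Y').$$

*Example 1* If $f=g=1$, then $J^*=\sqrt2$ and $\mathcal M=\{D\}$, and $B(D)$ has variance $1/2$.

¹ Run Algorithm 2 of [18] without stopping early. Their identity (19) shows that $V\le\sum_iu_{i1}$. The construction in the proof of their Lemma 5, started at the last column with $u_{i1}>0$, gives equality.

## 3 General comparisons

### 3.1 Fields and chains

The sample and the bootstrap can be treated together. Fix $K\ge1$. A *field* of intensity $\nu\ge1$ is specified by measures $\mu_{\mathbf x}$ on $\mathbb R$, measurable in $\mathbf x\in X$, such that

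$$\int e^{|z|/K}\mu_{\mathbf x}(dz)\le K,\qquad \varphi(\mathbf x):=\int z^2\mu_{\mathbf x}(dz)\ge 1/K.$$

Take a Poisson process of marked points $(\mathbf x_i,z_i)$ with intensity $\nu\,d\mathbf x\,\mu_{\mathbf x}(dz)$, and put

$$W(A)=\nu^{-1/2}\Big(\sum_{\mathbf x_i\in A}z_i-\nu\int_A\int z\,\mu_{\mathbf x}(dz)\,d\mathbf x\Big).$$

We call $\varphi$ the variance density. In our applications it equals $f+g$.

A *model* is a field together with a uniform $k_1\times k_2$ grid, where $k_1=k_2=\infty$ is allowed. Its *admissible* sets are the comprehensive unions of cells, and its *size* is $r=\min\{\nu,k_1k_2\}$. We write $t=\log r$ and

$$Z=\sup_{Y\text{ admissible}}W(Y),\qquad \Delta=Z-W(D).$$

Fix $\kappa\ge0$. A model is *balanced* if $k_1,k_2\ge\sqrt r/t^\kappa$. It is *flat* if, in addition, $|\varphi-1|\le t^{-2}$. The *reference model* has fair signs as marks, $\varphi=1$, and no grid, so that $\mathbb EZ=a(r)$.

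Constants $c,C>0$ may depend on $K$ and $\kappa$, and in Sect. 4.2 on the Lipschitz constant of $\varphi$. Lemmas 1–6 are asserted for sufficiently large $r$. *With high probability* means with probability at least $1-C\exp(-ct^{1/36})$. Any $t^{O(1)}$ such events hold simultaneously with high probability.

For a box $R$ with sides on grid lines, let $D(R)$ be its lower left triangle, and put

$$Z(R)=\sup_{Y\text{ admissible}}W(Y\cap R),\qquad \Delta(R)=Z(R)-W(D(R)).$$

If we stretch $R$ to the unit square and divide the field by $\sqrt{|R|}$, we obtain a model of size $r|R|$. If the original model is balanced and the sides of $R$ are at least $t^{-O(1)}$, the new model is balanced with a larger $\kappa$.

We now cut a boundary into pieces. Given a small $w>0$, put $\delta=w/t^4$. Divide $X$ into columns $I_i\times[0,1]$, $i=1,\dots,P$, with widths in $[w,3w]$. Choose horizontal levels, including 0 and 1, with gaps in $[\delta,3\delta]$. We put all cuts on grid lines, which is possible when the grid spacing is at most $\delta$.

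A *chain* $\Gamma$ is a sequence of levels $y_0\ge\dots\ge y_P$. Its boxes are $R_i=I_i\times[y_i,y_{i-1}]$, and $R_i^+$ is $R_i$ extended upward to the next level, if there is one. Let $Y_\Gamma$ be the comprehensive set below the decreasing diagonals of the $R_i$. The heights of the $R_i^+$ sum to at most 2, and

$$\sum_i|R_i^+|\le6w,\qquad \sum_i\sqrt{|R_i|}\le1,\qquad \sum_i\Big(\sqrt{|R_i^+|}-\sqrt{|R_i|}\Big)\le3t^{-2}.\tag{2}$$

Counting monotone sequences shows that there are at most $\exp(Cw^{-1}\log t)$ chains.

The *chain of* a comprehensive set $Y$ is obtained by rounding down the height of its boundary at each vertical cut. Then $Y\triangle Y_\Gamma\subseteq\bigcup R_i^+$, and for admissible $Y$,

$$W(Y)\le W(Y_\Gamma)+\sum_i\Delta_i^+,\qquad \Delta_i^+:=Z(R_i^+)-W(D(R_i)).\tag{3}$$

Conversely, comprehensive subsets of the boxes of a chain can be chosen separately and joined. Hence

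$$\sup\Big\{W(Y):Y\text{ admissible},\ Y\triangle Y_\Gamma\subseteq\bigcup R_i\Big\}=W(Y_\Gamma)+\sum_i\Delta(R_i).\tag{4}$$

### 3.2 Changing the noise

The first lemma allows one field to be replaced by another, provided the maximum runs over slightly fewer than $e^{\sqrt r}$ sets.

**Lemma 1** *Let $W$ and $W'$ be fields with the same variance density and with intensities at least $r$. Let $Y_1,\dots,Y_L$ be comprehensive sets with $\log L\le\sqrt r/t^3$. Then, for all real $c_1,\dots,c_L$,*

$$\Big|\mathbb E\max_j\big(W(Y_j)+c_j\big)-\mathbb E\max_j\big(W'(Y_j)+c_j\big)\Big|\le C/t.$$

The lemma covers the sets $Y_\Gamma$ when $w$ is slightly larger than $r^{-1/2}$. It does not cover the gain that can be made inside the boxes, which depends on the marks. However, that gain is essentially at most $(\log t)^{5/4}\sum\sqrt{|R_i|}$, and a model of moderately larger size collects at least as much from the same boxes. This leads to the following comparison.

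**Lemma 2** *Put $\lambda=(\log t)^{5/4}$ and $r_\pm=r\exp(\pm(\log t)^2)$. Every flat model of size $r$ satisfies*

$$|\mathbb EZ-a(r)|\le2\lambda,\tag{5}$$

$$a(r_-)-C/t\le\mathbb EZ\le a(r_+)+C/t.\tag{6}$$

## 4 The limit law

### 4.1 The flat case

Since $a(r)$ is large, moving the boundary away from the diagonal is costly. The variable $\Delta$ is therefore essentially determined by the points in a thin strip, and it fluctuates little.

**Lemma 3** *In a flat model, $|\Delta-\mathbb EZ|\le2t^{-1/9}$ with high probability.*

For the same reason, little is gained by optimizing the midpoint of the boundary. This limits the growth of $a$.

**Lemma 4** *If $|\log(r'/r)|\le s\le t/2$, then $|a(r')-a(r)|\le C(s+\log t)\,t^{-1/9}$.*

The two sides of (6) thus differ by $o(1)$. Combining Lemmas 2–4, we see that the marks and the grid matter only through the size.

**Lemma 5** *In a flat model of size $r$, $|\Delta-a(r)|\le t^{-1/10}$ with high probability.*

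### 4.2 General densities

A Lipschitz variance density is almost constant on small boxes, so Lemma 5 can be summed along a chain.

**Lemma 6** *Consider a balanced model with Lipschitz $\varphi$, and take $w=t^{-12}$. With high probability, for every chain $\Gamma$, both $\sum_i\Delta(R_i)$ and $\sum_i\Delta_i^+$ are within $Ct^{-1/10}$ of $a(r)J(Y_\Gamma)$. Moreover, if $\Gamma$ is the chain of a comprehensive set $Y$, then $J(Y)\le J(Y_\Gamma)+Ct^{-2}$.*

It follows that only sets that almost maximize $J$ can compete. These form a much smaller class than the comprehensive sets.

**Lemma 7** *The comprehensive sets form a compact space under $d$, on which $J$ is upper semicontinuous. For $0\le\varepsilon\le1$ and $0<s\le1/2$, the family $\{Y:J(Y)\ge J^*-\varepsilon\}$ can be covered by at most*

$$\exp\big(C(s^{-2/3}+\sqrt\varepsilon/s)\log(1/s)\big)$$

*balls of radius $s$.*

In particular, $\mathcal M$ is non-empty and compact. Since $\mathbb E(B(Y)-B(Y'))^2\le Cd(Y,Y')$, the case $\varepsilon=0$ and Dudley's entropy criterion [10] give a version of $B$ that is continuous on $\mathcal M$. We can now state the main results.

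**Theorem 1** *Let $f$ and $g$ be strictly positive Lipschitz densities on $[0,1]^2$. Let $k=k_N\to\infty$, where $k_N=\infty$ is allowed, and put $n=k^2$. Then*

$$T_N-J^*a(\min\{n,N\})\ \Longrightarrow\ \max_{Y\in\mathcal M}B(Y),$$

*and the limit has a continuous distribution function. If $\mathcal M=\{Y^*\}$, the left side equals $S_N(Y^*)+o_{\mathbb P}(1)$, and the limit is normal.*

**Theorem 2** *Under the assumptions of Theorem 1, for resampling with replacement and for each law of weights allowed in Sect. 2,*

$$\sup_{x\in\mathbb R}\big|\mathbb P^*(T_N^*\le x)-\mathbb P(T_N\le x)\big|\to0\quad\text{in probability.}$$

*Example 2* (Example 1 continued) For two uniform samples, $\sqrt N\,V(F_N,G_N)-\sqrt2\,a(\min\{n,N\})$ is asymptotically normal with mean zero and variance $1/2$. The check examines exponentially many sets, but its random variation comes asymptotically from the numbers of observations in the single triangle $D$.

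## 5 Application to statistical assessment of first-order dominance

Fix $0<\alpha<1$, and let $q_N^*$ be the conditional $(1-\alpha)$-quantile of $T_N^*$.

**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

1. *With probability tending to $1-\alpha$, the inequality*
$$\int u\,d(F-G)\le\int u\,d(F_N-G_N)+q_N^*/\sqrt N$$
*holds simultaneously for all non-decreasing $u:X\to[0,1]$ that are constant on cells (all non-decreasing $u:X\to[0,1]$ if $k=\infty$).*
2. *Reject the hypothesis that $F$ dominates $G$ when $\sqrt N\,V(F_N,G_N)>q_N^*$. The rejection probability has limit superior at most $\alpha$ if $F$ dominates $G$. It tends to $\alpha$ if $F=G$, and to one if $F$ does not dominate $G$.*

Exchanging the two samples in part 1 gives lower confidence bounds. Neither procedure requires knowledge of $a$, $J^*$, or $\mathcal M$. A permutation test also has the correct level when $F=G$, but exchangeability does not give these confidence bounds when $F\ne G$.

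We also obtain a sufficient answer to the question of how fine the grid should be.

**Corollary 2** *Under the same assumptions, if $n\ge N\exp(-(\log N)^{1/10})$, then the values of $T_N$ with and without the grid differ by $o_{\mathbb P}(1)$. The same is true of $T_N^*$.*

Thus a grid with $n=o(N)$ cells already gives the sampling error of the ungrouped data. Once the data are sorted into cells, a bootstrap replication needs only new cell counts and one $O(n)$ pass of the algorithm in [18].

## 6 Final remarks

Some regularity of the distributions is necessary. Let $F=G$ be uniform on the segment $x_1+x_2=1$, and use no grid. All observations are incomparable, so $V(F_N,G_N)=1$, whereas resampling gives $T_N^*/\sqrt N\to2/e$. The test then rejects a true hypothesis with probability tending to one.

The insensitivity to the weights is also special to the plane. With $m\ge3$ attributes, the largest signed count over comprehensive sets among $q$ uniform points has order $q^{1-1/m}$ (see [10]). Consider weights that equal $1\pm p^{-1/2}$ with probability $p/2$ each, and 1 otherwise. They have variance one, but they multiply this order by $p^{1/2-1/m}$. For small $p$ they therefore underestimate the sampling error. We have not determined what happens for resampling with replacement when $m\ge3$.

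Finally, our error bounds decay only as powers of $\log\min\{n,N\}$, so they give no useful guarantee for a fixed sample size. We have also not obtained a closed form for $a$. Its values can be found by simulation, and one table serves all the densities considered here.

## A Proofs

We begin with two standard auxiliary estimates, neither of which uses the lower bound on $\varphi$. The remaining proofs follow the order of the text.

**Lemma A1** *Let $H$ be a function of the marked points in a set of area at most $v$. Suppose that adding a point with mark $z$ changes $H$ by at most $2|z|/\sqrt\nu$. Then*

$$\mathbb P\big(|H-\mathbb EH|>x\sqrt v\big)\le2\exp\big(-c\min\{x^2,x\sqrt{\nu v}\}\big).\tag{7}$$

*For any $L$ such variables, possibly on different sets,*

$$\mathbb E\max|H-\mathbb EH|\le C\big(\sqrt{v\log2L}+\nu^{-1/2}\log2L\big).\tag{8}$$

*Proof of Lemma A1* Write the Poisson process as the superposition of $q$ independent, identically distributed processes, and reveal them one at a time. The $j$th martingale difference of $H$ is at most $U_j+\mathbb EU_j$ in absolute value, where $U_j$ is the sum of $2|z|/\sqrt\nu$ over the relevant points of the $j$th process. Its conditional moment generating function at $\gamma$ is therefore at most

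$$1+\gamma^2\,\mathbb E\big[(U_j+\mathbb EU_j)^2e^{|\gamma|(U_j+\mathbb EU_j)}\big].$$

For $|\gamma|\le c\sqrt\nu$, the expectation is at most $(Cv+o(1))/q$ as $q\to\infty$. Hence $\log\mathbb Ee^{\gamma(H-\mathbb EH)}\le Cv\gamma^2$ in this range. Markov's inequality gives (7). Bounding a maximum of exponentials by their sum gives (8). □

**Lemma A2** *For a family of at most $e^q$ comprehensive sets, where $1\le q\le\infty$, we have $\mathbb E\sup|W(Y)|\le C\log(2+\min\{\nu,q\})$. In particular, the bound $C\log(2+r)$ holds for the admissible sets of a model of size $r$.*

*Proof of Lemma A2* Let $Y_j$ be the union of the dyadic squares of side $2^{-j}$ whose interiors lie in $Y$. There are at most $4^{2^j}$ possibilities for $Y_j$. The set $Y\setminus Y_j$ lies in a band of area at most $2^{1-j}$ that is determined by $Y_j$. By (8), $\mathbb E\sup|W(Y_j)-W(Y_{j-1})|\le C$ whenever $2^j\le\sqrt\nu$.

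Stop at the largest $j$ with $2^j\le\min\{\sqrt\nu,q\}$. If $q\le\sqrt\nu$, then (8) also gives $\mathbb E\sup|W(Y\setminus Y_j)|\le C$. Otherwise $|W(Y\setminus Y_j)|\le\widetilde W(\text{band})+C$, where $\widetilde W$ is the field with marks $|z_i|$, and we apply (8) to the bands. The last claim follows because a $k_1\times k_2$ grid has at most $2^{k_1+k_2}$ admissible sets. □

*Proof of Lemma 1* Put $\beta=\sqrt r/t^2$ and

$$\Phi(W)=\beta^{-1}\log\sum_je^{\beta(W(Y_j)+c_j)}.$$

This differs from the maximum by at most $\beta^{-1}\log L\le1/t$.

Let $\Lambda$ be the intensity measure of the pairs $(\mathbf x,y)=(\mathbf x_i,z_i/\sqrt\nu)$ for $W$, and define $\Lambda'$ similarly for $W'$. Both satisfy $\int y^2\Lambda(d\mathbf x,dy)=\varphi(\mathbf x)\,d\mathbf x$ and

$$\int y^2\big(e^{\beta|y|}-1\big)\Lambda(d\mathbf x,dy)\le Ct^{-2}\,d\mathbf x,\tag{9}$$

where the integrals are over $y$. For $0\le\tau\le1$, let $W_\tau$ be the centered Poisson sum with intensity $\Lambda_\tau=\tau\Lambda+(1-\tau)\Lambda'$.

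Let $\pi_j$ be probabilities proportional to $e^{\beta(W_\tau(Y_j)+c_j)}$, and put $p=p_{\mathbf x}=\sum_j\pi_j1_{Y_j}(\mathbf x)$. Adding a point $(\mathbf x,y)$ increases $\Phi$ by $\beta^{-1}\log(1-p+pe^{\beta y})$. It changes $p$ into

$$p(y)=\frac{pe^{\beta y}}{1-p+pe^{\beta y}},$$

which is the derivative of that increase with respect to $y$. Since $p'(y)=\beta p(y)(1-p(y))$,

$$\beta p(1-p)e^{-\beta|y|}\le p'(y)\le\beta p(1-p)e^{\beta|y|}.\tag{10}$$

Differentiating with respect to the intensity gives

$$\frac d{d\tau}\mathbb E\Phi(W_\tau)=\mathbb E\int\Big[\beta^{-1}\log(1-p+pe^{\beta y})-py\Big](\Lambda-\Lambda')(d\mathbf x,dy).$$

By (10), the bracket differs from $\frac12\beta p(1-p)y^2$ by at most $\frac12\beta p(1-p)y^2(e^{\beta|y|}-1)$. The quadratic terms cancel between $\Lambda$ and $\Lambda'$. By (9),

$$\Big|\frac d{d\tau}\mathbb E\Phi(W_\tau)\Big|\le Ct^{-2}\,\beta\,\mathbb E\int_Xp_{\mathbf x}(1-p_{\mathbf x})\,d\mathbf x.\tag{11}$$

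To bound the right side, we use the Mecke formula [13]. It evaluates the expected sum over the points of a Poisson process by adding one point and integrating against the intensity. Together with (9), (10), and $\varphi\ge1/K$, it gives

$$\mathbb E\sum_j\pi_jW_\tau(Y_j)=\mathbb E\int y\,\big(p(y)-p\big)\,\Lambda_\tau(d\mathbf x,dy)\ge c\beta\,\mathbb E\int_Xp_{\mathbf x}(1-p_{\mathbf x})\,d\mathbf x.$$

The left side is at most $\mathbb E\max_j|W_\tau(Y_j)|\le Ct$, by Lemma A2 applied to the two parts of $W_\tau$. Hence (11) is at most $C/t$. Integrating over $\tau$ completes the proof. □

*Proof of Lemma 2* Adding an independent centered field cannot decrease $\mathbb EZ$, by Jensen's inequality. Multiplying $\mu_{\mathbf x}$ by $(1\pm t^{-2})/\varphi(\mathbf x)$ therefore brackets $\mathbb EZ$ between its values in two models with constant variance density. Rescaling their marks to make this density one changes the values by $O(1/t)$, by Lemma A2. We may thus assume $\varphi=1$ throughout.

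In Steps 1–4, $r$ is a large parameter that determines $t$, $\lambda$, and $w=t^{\kappa+10}/\sqrt r$. The size of the model may differ from $r$. Define

$$M_0=\max_\Gamma W(Y_\Gamma),\qquad M_\lambda=\max_\Gamma\Big(W(Y_\Gamma)+\lambda\sum_i\sqrt{|R_i|}\Big).$$

By (2), $M_0\le M_\lambda\le M_0+\lambda$. There are at most $\exp(\sqrt r/t^3)$ chains, so Lemma 1 gives the following.

(∗) For given cuts, each of $\mathbb EM_0$ and $\mathbb EM_\lambda$ is the same, up to $C/t$, for all fields of intensity at least $r$.

**Step 1: exceptional boxes.** Consider a balanced model with size between $r$ and $r^2$. Its grid spacing is below $\delta$. Put $j=\lceil t^{-8}/w\rceil$, and call a set of at most $3j$ boxes from one chain a *selection*. A selection is determined by at most $3j$ columns and a monotone sequence of at most $6j$ levels. Since $1/\delta\le t^{12}j$, there are at most $t^{Cj}$ selections.

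Both $|\Delta_i^+|$ and $|\Delta(R_i)|$ are bounded by

$$\Omega_i=\sup_{Y\text{ admissible}}|W(Y\cap R_i^+)|+|W(D(R_i))|.$$

Over a selection, $\sum\sqrt{|R_i^+|}\le\sqrt{18jw}\le Ct^{-4}$. Lemma A2 then gives $\mathbb E\sum\Omega_i\le Ct^{-3}$. Applying (8) with $v=6w$, we get

$$\mathbb E\max_{\text{selections}}\sum\Omega_i\le Ct^{-3}.\tag{12}$$

In Steps 2 and 4 we declare certain boxes *bad*. Badness of a box will depend only on the points in its column and will have probability at most $e^{-c\lambda}$. Columns are independent, so some chain contains $j$ bad boxes with probability at most $t^{Cj}e^{-c\lambda j}\le e^{-j}$. By Lemmas A1 and A2, $Z$ and $M_\lambda$ have $L^2$ norms $O(t)$. This event therefore contributes $o(1/t)$ to their expectations.

**Step 2: a balanced model of size $r$ satisfies $\mathbb EZ\le\mathbb EM_\lambda+C/t$.** Call $R_i$ *tall* if the height of $R_i^+$ exceeds $wt^8$. A chain has at most $2j$ tall boxes. For any other box $r|R_i^+|\le t^C$, so Lemma A2 gives $\mathbb E\Delta_i^+\le C\sqrt{|R_i^+|}\log t$.

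Call such a box bad if $\Delta_i^+>\lambda\sqrt{|R_i^+|}$. If $|R_i^+|>0$, then $\nu|R_i^+|\ge rw\delta\ge1$, so (7) bounds the probability of badness by $e^{-c\lambda}$. Outside the event excluded in Step 1, the tall and bad boxes of every chain form a selection. The claim follows from (2), (3), and (12).

**Step 3: any model with $\nu\ge r$ and $k_1,k_2\ge\sqrt r/t^\kappa$ satisfies $\mathbb EZ\ge a(r)-\lambda-1$.** Replace each $Y_\Gamma$ by the largest admissible set inside it. This removes an area of at most $2t^\kappa/\sqrt r$. There are at most $\exp(Cw^{-1}\log t)$ chains, so (8) gives $\mathbb EZ\ge\mathbb EM_0-o(1)$. By (∗), we may evaluate $\mathbb EM_0$ in the reference model of size $r$. There, Step 2 gives $\mathbb EM_0\ge\mathbb EM_\lambda-\lambda\ge a(r)-\lambda-C/t$.

**Step 4: a balanced model with size between $re^{(\log t)^2}$ and $r^2$ satisfies $\mathbb EZ\ge\mathbb EM_\lambda-C/t$.** Put $r'=e^{(\log t)^2}$. The model on any box $R_i$ of positive area has intensity at least $r'$ and at least $\sqrt{r'}$ cells along each side. Step 3, with parameter $r'$, and (1) give

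$$\mathbb E\Delta(R_i)\ge c(\log t)^{3/2}\sqrt{|R_i|}.$$

Call $R_i$ bad if $\Delta(R_i)<\lambda\sqrt{|R_i|}$. Since $\lambda=o((\log t)^{3/2})$, (7) bounds the probability of badness by $e^{-c\lambda}$. The claim follows from (4), (12), and the bound $\lambda\sum\sqrt{|R_i|}\le C\lambda t^{-4}$ over a selection.

**Step 5: conclusion.** Take a balanced model of size $r$. Step 3 gives the lower bound in (5). By Step 2 and (∗), $\mathbb EZ\le\mathbb EM_\lambda+C/t$, where $M_\lambda$ may be evaluated in any reference model of size at least $r$. Choosing size $r$ and using $M_\lambda\le Z+\lambda$ there gives the upper bound in (5). Choosing size $r_+$ and applying Step 4 gives the upper bound in (6).

For the lower bound in (6), use the parameter $r_-$. Apply Step 4 to the given model, pass by (∗) to the reference model of size $r_-$, and apply Step 2 to that model. □

*Proof of Lemma 3* Put $b(\ell)=\ell\,a(\ell^2)$ and $b(0)=0$. This is the expected maximal signed count in a square of side $\ell$ at unit intensity. Placing two squares along the decreasing diagonal of a larger one shows that

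$$b(\ell+\ell')\ge b(\ell)+b(\ell').\tag{13}$$

Since $b\ge0$, it is also non-decreasing.

Put $\theta=t^{-1/4}$, and call a comprehensive set *central* if its boundary satisfies $\max|h|\le\theta$. Cut both axes at grid lines with gaps in $[t^{-4},3t^{-4}]$. Suppose that the boundary of an admissible set $Y$ passes through a point $\mathbf p$ in the resulting rectangle $[x,x']\times[y,y']$. Then

$$W(Y)\le W([0,x]\times[0,y])+Z(A_1)+Z(A_2)+Z(A_3),\tag{14}$$

where $A_1=[0,x]\times[y,1]$, $A_2=[x,x']\times[0,1]$, and $A_3=[x',1]\times[0,y']$.

If $Y$ is not central, we can choose $\mathbf p$ with $|p_1+p_2-1|>2\theta$. The elementary inequality

$$\sqrt{p_1(1-p_2)}+\sqrt{(1-p_1)p_2}\le\sqrt{1-(p_1+p_2-1)^2}$$

then gives $\sum\sqrt{|A_i|}\le1-2\theta^2+Ct^{-2}\le1-\theta^2$. By (5), (13), and (1), the mean of the right side of (14) is at most

$$r^{-1/2}\sum_ib\big(\sqrt{r|A_i|}\big)+C\lambda\le a(r)-\theta^2a(r\theta^4)+C\lambda\le a(r)-ct^{1/4}.$$

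There are $O(t^8)$ such right sides. By (7), with high probability all of them, and $Z$, are within $t^{1/8}$ of their means. Since $\mathbb EZ\ge a(r)-2\lambda$, it follows that with high probability

$$\Delta=\Delta^c:=\sup\{W(Y)-W(D):Y\text{ admissible and central}\}.$$

The variable $\Delta^c$ depends only on the points in a strip of area at most $4\theta$. By (7),

$$\mathbb P\big(|\Delta^c-\mathbb E\Delta^c|>t^{-1/9}\big)\le2\exp(-ct^{1/36}).$$

Both $\Delta$ and $\Delta^c$ have $L^2$ norm $O(t)$, so the Cauchy–Schwarz inequality gives $|\mathbb E\Delta-\mathbb E\Delta^c|=o(1/t)$. Finally, $\mathbb E\Delta=\mathbb EZ$. □

*Proof of Lemma 4* Continue the preceding proof in the reference model, with the same cuts on both axes. The boundary of a central set contains the point $\mathbf p(1/2)$, whose coordinates are equal and within $\theta$ of $1/2$. Use this point in (14), with $x=y$ and $x'=y'$. Then $|A_1|,|A_3|\in[1/5,1/4]$, and the set $A=[0,x]^2\cup D(A_1)\cup D(A_3)$ satisfies $|A\triangle D|\le C\theta$. Moreover,

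$$W(Y)-W(D)\le W(A)-W(D)+\Delta(A_1)+\Delta(A_3)+Z(A_2).$$

With high probability the following hold for all relevant $x$. By (7) and Lemma A2, $W(A)-W(D)$ and $Z(A_2)$ are at most $Ct^{-1/9}$. By Lemma 3 and the monotonicity of $b$, each of $\Delta(A_1)$ and $\Delta(A_3)$ is at most $\frac12a(r/4)+Ct^{-1/9}$. Also, $\Delta^c=\Delta\ge a(r)-2t^{-1/9}$. These events have a common outcome, so

$$a(r)\le a(r/4)+Ct^{-1/9}.\tag{15}$$

Put $r_0=re^{-s}t^{-4}$, and let $r_1=4^qr_0$, where $q$ is the least integer with $r_1\ge re^st^4$. Then $q\le C(s+\log t)$, and iterating (15) gives $a(r_1)\le a(r_0)+Cqt^{-1/9}$.

By (13), $b(\ell')\ge\lfloor\ell'/\ell\rfloor b(\ell)$. Hence $a(v')\ge(1-t^{-2})a(v)$ whenever $v'\ge t^4v$. Both $a(r)$ and $a(r')$ therefore lie in $[a(r_0)-C/t,\ a(r_1)+C/t]$. □

*Proof of Lemma 5* By (6) and Lemma 4, $|\mathbb EZ-a(r)|\le C(\log t)^2t^{-1/9}$. Now apply Lemma 3. □

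*Proof of Lemma 6* There are only $t^{O(1)}$ possible boxes. By (7) and Lemma A2, with high probability all of them satisfy

$$|\Delta(R_i)|+|\Delta_i^+|\le Ct\sqrt{|R_i^+|},\qquad|\Delta_i^+-\Delta(R_i^+)|\le C\sqrt{tw\delta}.$$

The second bound holds because the two triangles involved differ by an area $O(w\delta)$. Its sum along a chain is $O(t^{-3/2})$.

A chain has at most $2t^4$ columns in which $R_i^+$ has height above $t^{-4}$. In these columns $\sum\sqrt{|R_i^+|}\le Ct^{-4}$, by (2). They contribute $O(t^{-3})$ to each of the two sums and to $a(r)J(Y_\Gamma)$.

In any other column, $\varphi$ is within $Ct^{-4}$ of a constant $\varphi_i$ on $R_i^+$. Let $R$ be $R_i$ or $R_i^+$, with positive area. Dividing the field on $R$ by $\sqrt{\varphi_i|R|}$ gives a flat model with size between $rt^{-28}$ and $r$. By Lemmas 4 and 5, with high probability all such boxes satisfy

$$\big|\Delta(R)-a(r)\sqrt{\varphi_i|R|}\big|\le Ct^{-1/10}\sqrt{|R|}.$$

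The diagonal of $R_i$ contributes $(1+O(t^{-4}))\sqrt{\varphi_i|R_i|}$ to $J(Y_\Gamma)$. Summing and using (2) proves the first claim.

For the second claim, the Cauchy–Schwarz inequality shows that the boundary of $Y$ in column $i$ contributes at most $(|R_i^+|\max_{R_i^+}\varphi)^{1/2}$ to $J(Y)$. Sum over the two kinds of columns, and use (2) again. □

*Proof of Lemma 7* The distance between two sets is twice the $L^1$ distance between their functions $h$. Compactness follows from the Arzelà–Ascoli theorem. We write $J(h)$ for $J(Y)$.

Let $h_q$ be the linear interpolation of $h$ at the multiples of $1/q$. The function $\sqrt{1-v^2}+v^2/2$ is concave on $[-1,1]$. On each interpolation interval $I$, Jensen's inequality therefore gives

$$\int_I\sqrt{1-h'^2}\le\int_I\sqrt{1-h_q'^2}-\frac12\int_I(h'-h_q')^2.$$

The weight $\sqrt\varphi$ is bounded below, and it varies by at most $C/q$ along the two paths over $I$. Thus

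$$J(h)\le J(h_q)-c\|h'-h_q'\|_2^2+C/q.\tag{16}$$

Since $h_q'\to h'$ almost everywhere, $J(h_q)\to J(h)$. Hence $J(h)=\inf_q(J(h_q)+C/q)$. This is an infimum of continuous functions of $h$, so it is upper semicontinuous.

If $J(h)\ge J^*-\varepsilon$, then (16) and $J(h_q)\le J^*$ give

$$\|h-h_q\|_1\le q^{-1}\|h'-h_q'\|_2\le Cq^{-1}\sqrt{\varepsilon+1/q}.$$

For $q=\lceil C'(s^{-2/3}+\sqrt\varepsilon/s)\rceil$ with $C'$ large, this is at most $s/8$. Group the functions by their values at the interpolation points, rounded down to multiples of $s/8$. There are at most $(C/s)^q$ groups, and each has diameter at most $s$ under $d$. □

The next lemma transfers these results to samples of fixed size.

**Lemma A3** *Assume the conditions of Theorem 1, and put $r=\min\{n,N\}$. Let $(S,T)$ be either $(S_N,T_N)$ or $(S_N^*,T_N^*)$. For $\rho>0$, let $\mathcal M_\rho\subseteq\mathcal M$ be a finite $\rho$-net of $\mathcal M$. Then, for every $\eta>0$,*

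$$\lim_{\rho\to0}\limsup_{N\to\infty}\mathbb P\Big(\big|T-J^*a(r)-\max_{Y\in\mathcal M_\rho}S(Y)\big|>\eta\Big)=0.$$

*Proof of Lemma A3* We first construct a field $W$ with intensity $N$ and variance density $f+g$ such that, uniformly over comprehensive sets,

$$S(Y)=\overline W(Y)+o_{\mathbb P}(1),\qquad\overline W(Y):=W(Y)-UF(Y)+U'G(Y),\tag{17}$$

where $U,U'=O_{\mathbb P}(1)$.

For $S_N$, replace the two sample sizes by independent Poisson variables $\Pi,\Pi'$ with mean $N$. This gives the field with $\mu_{\mathbf x}=f(\mathbf x)\delta_1+g(\mathbf x)\delta_{-1}$, where $\delta_z$ is a unit mass at $z$. Only $O_{\mathbb P}(\sqrt N)$ observations are added or removed. The law of large numbers applies to them uniformly over comprehensive sets, because these sets can be bracketed to any accuracy by finitely many dyadic sets, as in Lemma A2. Thus (17) holds with $U=(\Pi-N)/\sqrt N$ and $U'=(\Pi'-N)/\sqrt N$.

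For $S_N^*$ with i.i.d. weights, do the same with the marks $\omega_i-1$ and $1-\omega_i'$. The added or removed terms have mean zero and contribute $o_{\mathbb P}(1)$ uniformly. Since also $F_N\to F$ and $G_N\to G$ uniformly over comprehensive sets, (17) holds with $U=N^{-1/2}\sum_{i\le N}(\omega_i-1)$ and the corresponding $U'$.

For multinomial weights, first replace the number of draws from the first sample by an independent Poisson variable $\Pi''$ with mean $N$. The weights become i.i.d. Poisson with mean one. By the same bracketing, the sum $\sum\omega_i1_Y(\xi_i)$ changes by $(\Pi''-N)F(Y)+o_{\mathbb P}(\sqrt N)$, uniformly in $Y$. Treat the second sample likewise, and apply the previous case. This proves (17).

The field $W$ with the $k\times k$ grid is a balanced model of size $r\to\infty$. Take $w=t^{-12}$. The sets compared in (3) and (4) differ by an area of at most $6w$, so their $F$- and $G$-masses differ by $o(1)$. Lemma 6 therefore gives

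$$T-J^*a(r)=\max_\Gamma\Big[\overline W(Y_\Gamma)-a(r)\big(J^*-J(Y_\Gamma)\big)\Big]+o_{\mathbb P}(1).\tag{18}$$

For a lower bound, let $\Gamma$ be the chain of a set $Y\in\mathcal M_\rho$. Its penalty in (18) is $O(1/t)$, by Lemma 6. Moreover, $\overline W(Y_\Gamma)-\overline W(Y)\to0$ in probability, since $d(Y,Y_\Gamma)\to0$. Hence (18) is at least $\max_{\mathcal M_\rho}\overline W-o_{\mathbb P}(1)$.

For an upper bound, put $\varepsilon=t^{-1/2}$. There are at most $\exp(t^{13})$ chains, so Lemma A2 gives $\max_\Gamma|\overline W(Y_\Gamma)|=O_{\mathbb P}(\log t)$. A chain with $J(Y_\Gamma)<J^*-\varepsilon$ has penalty at least $ct^{1/4}$, by (1). With probability tending to one, no such chain attains the maximum.

Let $\mathcal F$ consist of $\mathcal M_\rho$ and the remaining sets $Y_\Gamma$. By compactness and upper semicontinuity, every member of $\mathcal F$ is within $2\rho$ of $\mathcal M_\rho$ when $N$ is large. It remains to bound the increments of $W$ on $\mathcal F$.

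Approximate each member of $\mathcal F$ successively by the nets of Lemma 7 at radii $s=\rho,\rho/2,\dots$, stopping at the first radius below $t^{-14}$. Apply (8) to the links at each radius, and to the pairs of first approximations within distance $4\rho$. The contribution of radius $s$ is at most

$$C\big((s^{1/3}+\sqrt\varepsilon)\log(1/s)\big)^{1/2}+t^{O(1)}/\sqrt N.$$

The final links, to the members of $\mathcal F$ themselves, contribute $O(t^{-1/2})$, because $\log|\mathcal F|\le2t^{13}$. There are $O(\log t)$ radii, so

$$\mathbb E\max_{\substack{Y,Y'\in\mathcal F\\ d(Y,Y')\le2\rho}}|W(Y)-W(Y')|\le C\rho^{1/7}+Ct^{-1/8}(\log t)^{3/2}+o(1).$$

Passing from $W$ to $\overline W$ adds at most $C\rho(|U|+|U'|)$ to these increments. Since the penalties in (18) are non-negative, Markov's inequality and (17) complete the proof. □

*Proof of Theorem 1* For fixed $\rho$, the multivariate central limit theorem gives $\max_{\mathcal M_\rho}S_N\Rightarrow\max_{\mathcal M_\rho}B$. By continuity, the latter tends almost surely to $\max_{\mathcal M}B$ as $\rho\to0$. Lemma A3 now gives the convergence. It also gives the stated expansion when $\mathcal M$ has one element.

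Every $Y\in\mathcal M$ has $J(Y)>0$. Hence $0<|Y|<1$, and $B(Y)$ has positive variance. By Ylvisaker's theorem (see [2, Chap. 1]), the maximum of a continuous Gaussian process with everywhere positive variance on a compact metric space has no atoms. □

*Proof of Theorem 2* Fix $\rho$, and condition on the data. The vector $(S_N^*(Y))_{Y\in\mathcal M_\rho}$ depends on the observations only through a fixed finite partition of $X$, whose empirical frequencies converge almost surely. The multinomial central limit theorem, or Lindeberg's theorem for i.i.d. weights, shows that its conditional law converges to that of $(B(Y))_{Y\in\mathcal M_\rho}$.

By Lemma A3 and Markov's inequality, the conditional probability that

$$\big|T_N^*-J^*a(r)-\max_{\mathcal M_\rho}S_N^*\big|>\eta$$

tends to zero in probability as first $N\to\infty$ and then $\rho\to0$. Thus the conditional distribution function of $T_N^*-J^*a(r)$ converges in probability, at each point, to the distribution function $\Psi$ of $\max_{\mathcal M}B$. Since $\Psi$ is continuous, the convergence is uniform. By Theorem 1, the distribution function of $T_N-J^*a(r)$ converges uniformly to the same $\Psi$. □

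*Proof of Corollary 1* The preceding proof shows that $\Psi(q_N^*-J^*a(r))\to1-\alpha$ in probability, while $\Psi(T_N-J^*a(r))$ is asymptotically uniform on $[0,1]$. Hence $\mathbb P(T_N\le q_N^*)\to1-\alpha$.

For $u$ as in part 1, $1-u$ is an average of the indicators of the sets $\{u\le s\}\in\mathcal Y_k$, $0\le s\le1$. Conversely, $1-1_Y$ is such a function $u$ for every $Y\in\mathcal Y_k$. The event in part 1 is therefore exactly $\{T_N\le q_N^*\}$.

Under dominance, $\sqrt N\,V(F_N,G_N)\le T_N$, with equality if $F=G$. This gives the first two claims of part 2. If dominance fails, some comprehensive set has $F(Y)>G(Y)$. Approximating it on the grid gives $V(F_N,G_N)\ge c$ with probability tending to one, whereas $q_N^*=O_{\mathbb P}(\log N)$. □

*Proof of Corollary 2* Apply Lemma A3 with the grid and without it. The variable $\max_{\mathcal M_\rho}S$ is the same in both cases. Lemma 4, with $s=(\log N)^{1/10}$, shows that $a(N)-a(\min\{n,N\})\to0$. □
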